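\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\sc condorcet winners in matching\\ with incomplete preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a marriage market where preferences are arbitrary partial orders, one weakly stable matching dominates another if it leaves someone better off and nobody worse off. Dominance can cycle. The compromise core of \citet{K} responds by taking its uncovered set, a rule designed for tournaments. I show that if dominance actually is a tournament on the weak core, then one matching dominates all the others, so the compromise core is a singleton. If agents can also compare being single with every partner, this matching is the unique strongly stable one. No pattern of dominance is forbidden in itself: every finite tournament is a connected component of the dominance graph of some market. The first result fails for roommates.
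\end{abstract}

\section{Introduction}

A student who prefers one college for its location and another for its program may be unable to rank the two. \citet{K} studies marriage markets with such incomplete preferences. He orders the weakly stable matchings by a dominance relation, observes that it can cycle, and proposes its uncovered set as a solution: the \emph{compromise core}.

The uncovered set comes from voting, where \citet{Mil} defined it for tournaments, that is, for complete asymmetric relations. Voting needs such a rule because every tournament is the majority relation of some electorate \citep{McG}. Completeness does nothing to secure a Condorcet winner. Is the same true in matching? \emph{Can dominance rank every two weakly stable matchings and still fail to single out a best one?} The following example comes close.

\begin{example}\label{ex:intro}
Let $M=\{m_1,m_2\}$ and $W=\{w_0,w_1,w_2\}$. Man $m_i$ prefers $w_0$ to $w_i$, and any woman to being single. Woman $w_0$ prefers either man to being single. For $i=1,2$, woman $w_i$ prefers $m_i$ to being single. Nobody makes any other comparison.
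\end{example}

Both men are matched in every weakly stable matching, since a single $m_i$ would block with $w_0$ or $w_i$. Write $(a,b)$ for the matching that gives $w_a$ to $m_1$ and $w_b$ to $m_2$. Of these six matchings, only $(1,2)$ is blocked. Among the other five,
\[
(0,1)\rhd(1,0)\rhd(2,0)\rhd(0,2)\rhd(0,1),
\]
where $\rhd$ denotes dominance, and each matching on this cycle dominates $(2,1)$. Thus dominance ranks eight of the ten pairs, and every matching is dominated.

One might expect a larger example to rank all pairs. The main result, Theorem~\ref{thm:main}, says that none does. \emph{If dominance is complete on the weak core, then it has a Condorcet winner.} This holds for any numbers of men and women and for arbitrary partial orders on both sides. The simplest voting paradox, three alternatives in a cycle, is therefore never the dominance relation of a whole weak core.

The reason is not that marriage markets are too simple to generate complicated relations. By Theorem~\ref{thm:univ}, every tournament appears in some weak core, as a family of matchings none of which is ranked against any matching outside the family. A market can produce any paradox. If the paradox leaves no winner, however, the market must also produce matchings that dominance cannot rank.

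The hypothesis of Theorem~\ref{thm:main} is demanding, and I do not suggest that it is typical. Its role is to locate the difficulty that the compromise core addresses. In voting, cycles alone can prevent a clear choice. In a marriage market, they can do so only together with unranked pairs.

\section{Model}

\subsection{Preliminaries}

I use the model of \citet{K}. There are finite disjoint sets $M$ of men and $W$ of women. Each agent $i$ has a strict partial order $\succ_i$ on the opposite side together with $i$, which stands for being single. I write $j\otimes_i k$ if $i$ cannot compare two distinct options $j$ and $k$. Throughout, ``prefers'' means ``strictly prefers.''

A matching $\mu$ is one-to-one, and $\mu(i)$ is the partner of $i$, with $\mu(i)=i$ if $i$ is single. Agent $i$ prefers $\mu$ to $\nu$ if $\mu(i)\succ_i\nu(i)$. A matching is \emph{individually rational} if nobody prefers being single to his or her partner.

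\begin{definition}
An individually rational matching $\mu$ is \emph{weakly stable} if there is no pair $(m,w)$ with $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$. It is \emph{strongly stable} if, in addition, there are no agents $i,j$ on opposite sides with $j\succ_i\mu(i)$ and $i\otimes_j\mu(j)$.
\end{definition}

The \emph{weak core} $\W$ is the set of weakly stable matchings. It is nonempty, because it contains every matching that is stable for some profile of linear extensions of the preferences \citep{GS}. By the \emph{strong core} I mean the set of strongly stable matchings.

\subsection{Dominance}

\begin{definition}\label{def:dom}
Matching $\mu$ \emph{dominates} $\nu$, written $\mu\rhd\nu$, if some agent prefers $\mu$ to $\nu$ and no agent prefers $\nu$ to $\mu$.
\end{definition}

\citet{K} defines dominance through coalitions. He asks for a set $S$ of agents such that
\begin{enumerate}
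\item[(i)] both members of every couple formed in $\mu$ but not in $\nu$ belong to $S$;
\item[(ii)] if $i$ is single in $\mu$ but not in $\nu$, then $i$ or $\nu(i)$ belongs to $S$;
\item[(iii)] $\mu(S)=\nu(S)$;
\item[(iv)] some member of $S$ prefers $\mu$ to $\nu$, and none prefers $\nu$ to $\mu$.
\end{enumerate}

\begin{lemma}\label{lem:dom}
Such a set $S$ exists if and only if $\mu\rhd\nu$.
\end{lemma}

\begin{remark}
\citet{K} comments that his relation is wider than that of Definition~\ref{def:dom}. It does become wider if (iii) is dropped, so that a partner abandoned by the coalition has no say. I use the definition as stated. The variant agrees with it on $\W$ whenever all weakly stable matchings leave the same agents single, for instance when $|M|=|W|$ and everyone prefers any partner to being single. I make no claim about the variant in other markets.
\end{remark}

For $\mu,\nu\in\W$, say that $\mu$ \emph{covers} $\nu$ if it dominates both $\nu$ and every member of $\W$ that $\nu$ dominates. The \emph{compromise core} $\C$ consists of the uncovered members of $\W$. Dominance is \emph{complete} if $\mu\rhd\nu$ or $\nu\rhd\mu$ for all distinct $\mu,\nu\in\W$. A \emph{Condorcet winner} is a member of $\W$ that dominates every other member.

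\section{Complete Dominance}

\begin{theorem}\label{thm:main}
If dominance is complete on the weak core of a marriage market, then there is a Condorcet winner $\omega$. Consequently, $\C=\{\omega\}$.
\end{theorem}

If every agent's incomparabilities are ordinary ties, dominance is transitive and there is nothing to prove. The theorem concerns the remaining case, in which incomparability is intransitive. All omitted proofs are in the Appendix.

\begin{corollary}
Among the tournaments on $n$ labelled vertices, at most a fraction $n/2^{n-1}$ are isomorphic to $(\W,\rhd)$ for some marriage market.
\end{corollary}

Indeed, this is the fraction that have a Condorcet winner. The transitive tournament does occur for every $n$. Take one man who linearly ranks $n-1$ women above being single, and let the women make no comparisons.

The theorem depends on the market having two sides.

\begin{example}\label{ex:room}
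Consider four roommates, any two of whom can be paired. Each prefers any partner to being single. The only other comparisons are $2\succ_1 3$, $4\succ_2 3$ and $1\succ_4 3$. Two single agents always block, and no pair blocks a perfect matching. The weak core thus consists of the three perfect matchings, and
\[
\{12,34\}\rhd\{13,24\}\rhd\{14,23\}\rhd\{12,34\}.
\]
\end{example}

The proof of Theorem~\ref{thm:main} deletes options from the bottom of the women's preferences and argues by induction. There are two cases. If the men can all receive maximal options at once, I isolate a closed set of agents within which men can exchange such options, and show that the best arrangement of this set extends to a winner. Otherwise, Hall's theorem gives $n+1$ men who compete for $n$ women. In a minimal counterexample, each of these women has at least two minimal options, while each such option belongs to a different one of the men. Hence $2n\le n+1$. This leaves two men who compete for one woman, and they rank two stable matchings in opposite ways.

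\subsection{Relationship to the strong core}

In general the strong core may be empty. Complete dominance rules this out, provided agents know whom they find acceptable.

\begin{proposition}\label{prop:strong}
Suppose that dominance is complete and that every agent can compare being single with each potential partner. Then the Condorcet winner is the unique strongly stable matching. In particular, the strong core and the compromise core coincide.
\end{proposition}

\section{Patterns of Dominance}

One could hope to prove Theorem~\ref{thm:main} by finding a small configuration that dominance never contains. There is no such configuration, even if each agent uses only two criteria.

\begin{theorem}\label{thm:univ}
Let $R$ be an asymmetric relation on $\{1,\dots,k\}$. There is a marriage market with distinct weakly stable matchings $\mu_1,\dots,\mu_k$ such that
\begin{enumerate}
\item[(i)] $\mu_i\rhd\mu_j$ if and only if $i\mathrel{R}j$;
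\item[(ii)] no other weakly stable matching dominates, or is dominated by, any $\mu_i$.
\end{enumerate}
In this market each preference is the intersection of two linear orders, and nobody is single in any weakly stable matching.
\end{theorem}

It follows that $\mu_i\in\C$ exactly when $i$ is uncovered under $R$. As in \citet{McG}, the construction uses one gadget for each comparison in $R$. Stability forces all gadgets into the same state, unless some man is matched with a reserve partner. Reserve partners keep men from being single, but they also create additional weakly stable matchings. By Theorem~\ref{thm:main}, no construction can avoid additional matchings when $R$ is a tournament without a Condorcet winner.

\section{Related Literature}

The closest paper is \citet{K}, from which I take the model, dominance and the compromise core. He shows that dominance can be incomplete and intransitive, and contrasts the compromise core with the uncovered set of a complete relation. To my knowledge, the question of which complete relations can arise has not been considered.

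Representation theorems usually say that anything can happen. \citet{McG} does so for majority relations, and \citet{Bl} realizes every finite distributive lattice as a lattice of stable matchings. Theorem~\ref{thm:univ} belongs to this tradition. Restrictions are known for majority voting over house allocations. \citet{BHS} observe that few majority graphs arise there, and \citet{BCDLS} determine the possible sizes of the top cycle. Those papers concern majority comparisons among all assignments, with complete one-sided preferences and no stability constraint.

With ties, \citet{EE} show how to find matchings that are both weakly stable and efficient, and \citet{Irv} decides whether a strongly stable matching exists. With partial orders, the latter problem is NP-complete \citep{IMS}. \citet{KMS} use the Pareto relation of Definition~\ref{def:dom} in one-sided markets and prove that the existence of an undominated matching is NP-complete to decide. Theorem~\ref{thm:main} and Proposition~\ref{prop:strong} are existence results for partial orders on both sides.

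The theorem of \citet{SSW}, whose connection with stable matching is developed by \citet{Fl}, implies that a tournament which is the union of two partial orders has a Condorcet winner. This fails for three partial orders. Complete dominance is a union of one partial order per agent, so their theorem does not apply, and Example~\ref{ex:room} shows that the structure of the market is needed.

The proofs borrow three devices. Over-demanded sets appear in the algorithm of \citet{Irv}. Closed components of a graph of top choices go back to top trading cycles \citep{SS} and their extension to ties by \citet{QW}. Linear extensions that rank a given partner as high as possible are used by \citet{K}.

\section{Conclusion}

When dominance ranks the whole weak core of a marriage market, it identifies a best matching. When it does not, a component of the weak core can carry any tournament at all.

I have not determined exactly which tournaments occur as whole weak cores. They include the transitive ones, and they all have a Condorcet winner. I do not know whether a cycle can occur below the winner. It would also be useful to know whether Theorem~\ref{thm:main} extends to matching with contracts. The proof of Lemma~\ref{lem:cover} below uses the fact that a man and a woman can be matched in only one way.

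\begin{thebibliography}{99}\small

\bibitem[Blair(1984)]{Bl} Blair, C. (1984). Every finite distributive lattice is a set of stable matchings. \emph{Journal of Combinatorial Theory, Series A} 37, 353--356.

\bibitem[Brandt et al.(2026)]{BCDLS} Brandt, F., H. Chen, C. Dong, P. Lederer and A. Schlenga (2026). Majoritarian assignment rules. arXiv:2602.14816.

\bibitem[Brandt et al.(2017)]{BHS} Brandt, F., J. Hofbauer and M. Suderland (2017). Majority graphs of assignment problems and properties of popular random assignments. \emph{Proceedings of AAMAS 2017}.

\bibitem[Erdil and Ergin(2017)]{EE} Erdil, A. and H. Ergin (2017). Two-sided matching with indifferences. \emph{Journal of Economic Theory} 171, 268--292.

\bibitem[Fleiner(2003)]{Fl} Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28, 103--126.

\bibitem[Gale and Shapley(1962)]{GS} Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.

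\bibitem[Hall(1935)]{Hall} Hall, P. (1935). On representatives of subsets. \emph{Journal of the London Mathematical Society} 10, 26--30.

\bibitem[Irving(1994)]{Irv} Irving, R. W. (1994). Stable marriage and indifference. \emph{Discrete Applied Mathematics} 48, 261--272.

\bibitem[Irving et al.(2003)]{IMS} Irving, R. W., D. F. Manlove and S. Scott (2003). Strong stability in the hospitals/residents problem. \emph{Proceedings of STACS 2003}.

\bibitem[Kavitha et al.(2026)]{KMS} Kavitha, T., J. Matuschke and U. Schmidt-Kraepelin (2026). Condorcet dimension and Pareto optimality for matchings and beyond. arXiv:2602.16289.

\bibitem[Kuvalekar(2023)]{K} Kuvalekar, A. (2023). Matching with incomplete preferences. arXiv:2212.02613, version dated October 2023.

\bibitem[McGarvey(1953)]{McG} McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. \emph{Econometrica} 21, 608--610.

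\bibitem[Mendelsohn and Dulmage(1958)]{MD} Mendelsohn, N. S. and A. L. Dulmage (1958). Some generalizations of the problem of distinct representatives. \emph{Canadian Journal of Mathematics} 10, 230--241.

\bibitem[Miller(1980)]{Mil} Miller, N. R. (1980). A new solution set for tournaments and majority voting. \emph{American Journal of Political Science} 24, 68--96.

\bibitem[Quint and Wako(2004)]{QW} Quint, T. and J. Wako (2004). On houseswapping, the strict core, segmentation, and linear programming. \emph{Mathematics of Operations Research} 29, 861--877.

\bibitem[Sands et al.(1982)]{SSW} Sands, B., N. Sauer and R. Woodrow (1982). On monochromatic paths in edge-coloured digraphs. \emph{Journal of Combinatorial Theory, Series B} 33, 271--275.

\bibitem[Shapley and Scarf(1974)]{SS} Shapley, L. and H. Scarf (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics} 1, 23--37.

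\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
If $\mu\rhd\nu$, take $S=M\cup W$. Conversely, let $S$ satisfy (i)--(iv). It suffices to show that $S$ contains every $i$ with $\mu(i)\ne\nu(i)$. If $\mu(i)\ne i$, this is (i). If $\mu(i)=i$, then by (ii) we may assume that $j=\nu(i)\in S$. Then $i=\nu(j)\in\nu(S)=\mu(S)$, and so $i=\mu(i)\in S$.
\end{proof}

\subsection{Market graphs}

The induction may deprive an agent of the option of being single, so I work in a slightly larger class of markets.

A \emph{market graph} $\Gamma$ has finitely many men and women and a set of edges. An edge is either a \emph{pair} $\{m,w\}$ or a \emph{loop} $\{i\}$. Each agent has a strict partial order on the edges containing him or her, in which no edge lies below the loop. An agent need not have a loop. I write $e\succeq_i f$ if $e\succ_i f$ or $e=f$.

A \emph{matching} $\mu$ is a set of edges that contains each agent exactly once, and $\mu[i]$ is the edge of $i$. Agent $i$ \emph{desires} $e$ at $\mu$ if $e\succ_i\mu[i]$. A pair \emph{blocks} $\mu$ if both its members desire it, and $\mu$ is \emph{stable} if no pair blocks it. Dominance is as in Definition~\ref{def:dom}. A \emph{winner} is a stable matching that dominates all other stable matchings.

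Call $\Gamma$ \emph{decisive} if dominance ranks every two distinct stable matchings. Equivalently, for distinct stable $\mu$ and $\nu$:
\begin{enumerate}
\item[(D1)] if someone prefers $\mu$ to $\nu$, then nobody prefers $\nu$ to $\mu$;
\item[(D2)] someone prefers one of them to the other.
\end{enumerate}

A \emph{top} is an edge that is maximal in the order of its man. An edge is \emph{good} if it is a top or a woman's loop. A matching is good if all its edges are good, that is, if every man holds a top. Good matchings are stable.

\begin{lemma}\label{lem:delete}
Let $D$ be a set of edges such that, whenever $\{m,w\}\in D$, all edges that $w$ ranks below $\{m,w\}$ are in $D$. The stable matchings of $\Gamma-D$ are the stable matchings of $\Gamma$ that avoid $D$. In particular, $\Gamma-D$ is decisive if $\Gamma$ is.
\end{lemma}

\begin{proof}
At a matching that avoids $D$, no woman desires a pair in $D$.
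\end{proof}

A top that survives a deletion remains a top. When $\Gamma$ and a subgraph are both under discussion, ``top'' refers to $\Gamma$.

\subsection{When every man can hold a top}

\begin{proposition}\label{prop:good}
A decisive market graph with a good matching has a winner.
\end{proposition}

\begin{proof}
Let $\Gamma$ be a counterexample with the fewest edges. It has at least one agent. Every loop belongs to some matching, since otherwise we could delete it without changing the stable matchings.

\medskip\noindent\emph{Step 1: no edge of a good matching is settled.}
Call an edge \emph{settled} if it belongs to every matching, or if one of its agents prefers it to all his or her other edges. By (D1), a stable matching that contains a settled edge dominates every stable matching that does not contain that edge.

Suppose a good matching $\mu$ contains a settled edge $e$. Call a pair $u=\{m,w\}$ a \emph{threat} if $w\in e$ and $u\succ_w e$. Form $\Gamma'$ by removing the agents of $e$ with all their edges, and by removing, for each threat $u=\{m,w\}$, all edges that $m$ ranks below $u$.

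If a stable matching of $\Gamma$ contains $e$, then no threat blocks it, so removing $e$ leaves a stable matching of $\Gamma'$. Conversely, let $\sigma$ be stable in $\Gamma'$. At $\sigma\cup\{e\}$, the man of $e$, if there is one, holds a top. No man desires a threat, or an edge that he ranks below a threat, since his own edge would then have been removed. Hence $\sigma\cup\{e\}$ is stable in $\Gamma$.

Thus $\Gamma'$ is decisive, and it has the good matching $\mu\setminus\{e\}$. By minimality it has a winner. Adding $e$ gives a winner of $\Gamma$, a contradiction.

\medskip\noindent\emph{Step 2: a closed set.}
If $\Gamma$ has loops, introduce one extra vertex, the \emph{hub}, which serves as the female end of every man's loop and as the male end of every woman's loop. Given a good matching $\mu$, direct its edges from the female end to the male end, and all other edges from the male end to the female end.

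A man has exactly one entering arc and a woman has exactly one leaving arc, namely their edges in $\mu$. Paths and cycles below are directed and simple. For every cycle $C$, the symmetric difference $\mu\sd C$ is a matching. For every matching $\nu$, the set $\mu\sd\nu$ splits into cycles that can meet only at the hub.

The hub, if present, lies on a cycle. Otherwise all matchings would have the same loops, and these loops would be settled edges of $\mu$. Every arc leaving the hub or a woman is good. Every man $m$ has a top other than $\mu[m]$, since a unique top is settled. So a good arc leaves every vertex.

It follows that the digraph of good arcs has a strongly connected component $B$ that contains a cycle and that no good arc leaves. Every good arc with its tail in $B$ lies on a good cycle in $B$. Moreover:
\begin{enumerate}
\item[(a)] A cycle that meets $B$ is either a good cycle in $B$, or leaves some man of $B$ by an arc that is not a top.
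\end{enumerate}

\medskip\noindent\emph{Step 3: the best arrangement of $B$.}
Let $\Gamma_B$ consist of the agents in $B$ and the good edges with both ends in $B$. It contains $\mu[i]$ for each agent $i\in B$. No man ranks two of its edges, so all its matchings are good and stable. Each of them, completed by $\mu$ outside $B$, is a good matching of $\Gamma$. Hence $\Gamma_B$ is decisive.

I claim that $\Gamma_B$ has fewer edges than $\Gamma$. If not, all matchings of $\Gamma$ are good. Choose one, $\lambda$, in which as many women as possible hold edges that are maximal for them, and direct the edges according to $\lambda$. By Step 1, each woman $w$ has a maximal edge other than $\lambda[w]$, and it enters her. Select such an arc for each woman, and any entering arc for each other vertex. The selected arcs contain a cycle $C$. Every woman on $C$ holds a maximal edge in $\lambda\sd C$, and therefore, by the choice of $\lambda$, also in $\lambda$. Nobody ranks these two matchings, contrary to (D2). This proves the claim.

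By minimality, $\Gamma_B$ has a winner. Replace $\mu$ on the agents of $B$ by this winner. This reverses some arc-disjoint good cycles in $B$, so $B$ keeps the properties stated in Step 2. From now on $\mu$ and the directions are fixed, and $\mu\rhd\mu\sd C$ for every good cycle $C$ in $B$.

Call a pair \emph{improving} if its woman desires it at $\mu$. Since the men hold tops in both $\mu$ and $\mu\sd C$, we obtain:
\begin{enumerate}
\item[(b)] No good arc in $B$ is improving.
\item[(c)] Every good cycle $C$ in $B$ passes through a woman who prefers $\mu$ to $\mu\sd C$.
\end{enumerate}

Call a stable matching \emph{offending} if it contains an improving edge and gives some man of $B$ an edge that is not a top. By (D1), an offending matching dominates $\mu$. Steps 4 and 5 show that there is none. Both use the following fact.
\begin{enumerate}
\item[(d)] Let $\nu$ be offending, let $\nu[w]$ be improving, and let $g$ be a top that a man $y\in B$ desires at $\nu$. Then $g\notin\mu$, and every good cycle through $g$ passes through $w$.
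\end{enumerate}
Indeed, otherwise $\mu$ itself, or $\mu\sd C$ for a good cycle $C$, would contain both $g$ and $\mu[w]$. Man $y$ would prefer this good matching to $\nu$, and $w$ would prefer $\nu$ to it, contrary to (D1). Since some such $y$ and $g$ exist, (d) also shows that every woman with an improving edge in $\nu$ belongs to $B$.

\medskip\noindent\emph{Step 4: if there is an offending matching, there is one at which no man desires an improving edge.}
Let $\nu$ be offending. At each vertex incident with $\mu\sd\nu$, select a leaving arc. If a man desires improving edges at $\nu$, he selects one that is maximal for him among these. Every other such vertex selects a leaving arc in $\mu\sd\nu$.

The head of a selected arc is again incident with $\mu\sd\nu$. For a desired improving edge, this is because the edge would otherwise block $\nu$. So the selected arcs contain a cycle $Z$. Put $\nu'=\mu\sd Z$.

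Men off $Z$ hold tops in $\nu'$. A man $m$ on $Z$ has $\nu'[m]\succeq_m\nu[m]$. Any edge that he desires at $\nu'$ is therefore desired by him at $\nu$, and by his selection it is not improving. The woman of that edge holds in $\nu'$ her $\mu$-edge, an improving edge, or her $\nu$-edge. In the first two cases she does not desire the edge because it is not improving, and in the third because $\nu$ is stable. Thus $\nu'$ is stable, and no man desires an improving edge at $\nu'$.

Since $\nu\rhd\mu$, the same description shows that nobody prefers $\mu$ to $\nu'$. By (D2), someone prefers $\nu'$ to $\mu$. This cannot be a man, so $\nu'$ contains an improving edge $e$.

Suppose $Z$ misses $B$. By (d), $e\notin\nu$, so the man of $e$ prefers $\nu'$ to $\nu$. But a woman with an improving edge in $\nu$ lies in $B$, holds her $\mu$-edge in $\nu'$, and so prefers $\nu$ to $\nu'$. This contradicts (D1). Hence $Z$ meets $B$, and $\nu'$ is offending by (a) and (b).

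\medskip\noindent\emph{Step 5: there is no offending matching.}
Otherwise take an offending $\nu$ at which no man desires an improving edge. Let $f=\nu[w]$ be improving, so that $w\in B$. Follow a cycle of $\mu\sd\nu$ backwards from $w$ until it next reaches a vertex $y$ of $B$. We have $y\ne w$, because the arc leaving $w$ stays in $B$. This gives a path $E$ from $y$ to $w$, with last arc $f$ and with no interior vertex in $B$.

The first arc of $E$ is not good. If it were, it would end in $B$ and so equal $f$, contrary to (b). Thus $y$ is a man and $\nu[y]$ is not a top.

Fix a good path $P$ from $w$ to $y$ in $B$. Say that a pair \emph{beats} $P$ if its woman is entered by an arc of $P$ and prefers the pair to that arc. Define a path $Q$ as follows.
\begin{itemize}
\item If no man on $E$ desires at $\nu$ a pair that beats $P$, let $Q=E$.
\item Otherwise let $m$ be the first man on $E$ who does. Let $u$ be maximal for him among the pairs that he desires at $\nu$ and that beat $P$. Let $Q$ follow $E$ up to $m$ and then take $u$.
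\end{itemize}
Here $u\notin\mu$ because $\nu\rhd\mu$, so $u$ is an arc leaving $m$. Close $Q$ into a cycle $Z$ by following $P$ from the end of $Q$ to $y$, and put $\nu'=\mu\sd Z$.

The matching $\nu'$ is stable. Men off $Q$ hold tops. An edge that a man on $Q$ desires at $\nu'$ is desired by him at $\nu$, is not improving, and does not beat $P$. Its woman holds in $\nu'$ her $\nu$-edge, her $\mu$-edge, the arc of $P$ entering her, or the pair $u$, which she prefers to that arc. In none of these cases does she desire the edge.

Choose a top $g\succeq_y\nu'[y]$. As $\nu'[y]\succeq_y\nu[y]$ and $\nu[y]$ is not a top, $g\succ_y\nu[y]$. By (d), $g$ is an arc leaving $y$. Follow $g$, then a shortest good path to a vertex of $P$, and then $P$ to $y$. This is a good cycle $C$ through $g$. By (d) it contains $w$, so it joins $P$ at $w$ and contains all of $P$.

In particular, the head of $g$ is not entered by an arc of $P$, so $g$ does not beat $P$. The edge $\nu'[y]$ either beats $P$ or equals $\nu[y]$. Hence $g\ne\nu'[y]$, and $y$ prefers $\mu':=\mu\sd C$ to $\nu'$. By (D1),
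\begin{equation}\label{eq:no}
\text{no woman prefers $\nu'$ to $\mu'$.}
\end{equation}
This excludes the second case in the definition of $Q$, since the woman of $u$ holds in $\mu'$ the arc of $P$ entering her. So $Q=E$. Then $\nu'[w]=f$, and $\nu'\rhd\mu$ by (D1).

By (c), some woman $z$ on $C$ has $\mu[z]\succ_z\mu'[z]$. There are three possibilities.
\begin{itemize}
\item If $z=w$, then $\nu'[z]=f\succ_z\mu[z]\succ_z\mu'[z]$, contrary to \eqref{eq:no}.
\item If $z$ is not on $P$, she is not on $Z$, since she belongs to $B$. Then $\nu'[z]=\mu[z]\succ_z\mu'[z]$, contrary to \eqref{eq:no}.
\item If $z\ne w$ is on $P$, then $\mu[z]\succ_z\mu'[z]=\nu'[z]$, contrary to $\nu'\rhd\mu$.
\end{itemize}

\medskip\noindent\emph{Step 6: a winner.}
Let $D$ consist of the edges that some woman of $B$ ranks below her $\mu$-edge. By (c), $D\ne\emptyset$. The graph $\Gamma-D$ is decisive by Lemma~\ref{lem:delete}, and it has the good matching $\mu$. So it has a winner $\omega$.

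Every man of $B$ holds a top in $\omega$. This is clear if $\omega=\mu$. Otherwise $\omega\rhd\mu$, so $\omega$ contains an improving edge and Step 5 applies. By (a), a cycle of $\mu\sd\omega$ that meets $B$ would be a good cycle in $B$, and by (c) it would put an edge of $D$ into $\omega$. Hence $\omega$ agrees with $\mu$ on the agents of $B$.

By (D1), $\omega$ therefore dominates every stable matching that meets $D$. It dominates the remaining ones as the winner of $\Gamma-D$. So $\Gamma$ has a winner, a contradiction.
\end{proof}

\subsection{When men compete}

A \emph{support} is a set of disjoint tops that together contain every woman who has no loop. A market graph is \emph{admissible} if it has a support and every man has a loop.

An agent \emph{promotes} an edge $e$ by adopting a linear extension in which the edges ranked before $e$ are exactly those that he or she prefers to $e$. Such an extension exists by transitivity.

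\begin{lemma}\label{lem:cover}
Let an admissible market graph have a winner $\alpha$, and let the pair $g=\{x,w\}$ belong to a support $S$. Then $g$ belongs to a stable matching, or $\alpha[w]\succ_w g$.
\end{lemma}

\begin{proof}
Let $w$ promote $g$, and let every other agent promote his or her edge in $\alpha$. Then let each man who has an edge in $S$ move it to first place. As this edge is a top, his order is still a linear extension.

Run deferred acceptance with the men proposing. A man who reaches his loop keeps it. A woman holds the best of her offers and her loop, if she has one. Every woman without a loop receives an offer in the first round. The outcome $\lambda$ is thus a matching. It is stable for the linear orders, and hence stable. Since $\alpha$ is a winner, nobody prefers $\lambda$ to $\alpha$.

Woman $w$ is offered $g$, so $\lambda[w]\succeq_w g$. We are done unless $\lambda[w]$ is a pair $f=\{m,w\}$ different from both $g$ and $\alpha[w]$. In that case $f\notin S$, and $m$ does not prefer $f$ to $\alpha[m]$. So he reached $\alpha[m]$ before $f$ and was rejected there. The woman who rejected him is not $w$, because $f$ is his only edge to $w$. She promotes her edge in $\alpha$, and hence prefers $\lambda$ to $\alpha$. This is a contradiction.
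\end{proof}

I use two classical facts about bipartite graphs. A set of vertices on one side can be covered by disjoint edges if each of its subsets has at least as many neighbors as members \citep{Hall}. If a set on one side and a set on the other side can each be covered by disjoint edges, then their union can be too \citep{MD}.

\begin{proposition}\label{prop:adm}
An admissible decisive market graph has a winner.
\end{proposition}

\begin{proof}
Let $\Gamma$ be a counterexample with the fewest edges. Let $M_0$ be the set of men whose loop is not a top.

Suppose $M_0$ can be covered by disjoint tops. By the Mendelsohn--Dulmage theorem, there are disjoint top pairs that cover both $M_0$ and the women without loops. Adding the loops of all remaining agents gives a good matching, and Proposition~\ref{prop:good} gives a winner.

So, by Hall's theorem, there is an inclusion-minimal $X\subseteq M_0$ whose tops reach a set $N$ of fewer than $|X|$ women. The set $N$ is nonempty. By minimality, $|X|=|N|+1$, and for each $x\in X$ the men of $X\setminus\{x\}$ can be matched onto $N$ by tops.

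Call a set of $|N|$ disjoint tops of men in $X$ an \emph{assignment}. Each assignment misses one man of $X$, and each man of $X$ is missed by some assignment. Any top of the missed man can replace the edge at its woman, giving another assignment. Hence every top of a man in $X$ lies in an assignment. An assignment extends to a support by adding the pairs of a given support at the women outside $N$, since the men of those pairs are outside $X$.

Let $T$ be the set of edges, loops included, that are minimal in the order of some woman in $N$. Fix $t\in T$, with woman $w$. Some assignment avoids $t$: if $t$ contains a man of $X$, take one that misses him. Every assignment that avoids $t$ extends to a support of $\Gamma-t$. Thus $\Gamma-t$ is admissible, and it is decisive by Lemma~\ref{lem:delete}. Let $\omega_t$ be its winner.

\medskip\noindent\emph{Step 1: $|T|\ge 2|N|$.}
Since $\omega_t$ is not a winner of $\Gamma$, it is dominated by a stable matching that contains $t$. Therefore
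\begin{equation}\label{eq:t}
\text{$t$ belongs to a stable matching, and $w$ does not prefer $\omega_t[w]$ to $t$.}
\end{equation}
As $\omega_t[w]\ne t$, a minimal edge weakly below $\omega_t[w]$ is different from $t$. So every woman in $N$ has at least two minimal edges.

\medskip\noindent\emph{Step 2: every top $g$ of a man in $X$ belongs to a stable matching of $\Gamma$.}
Let $w$ be the woman of $g$, and choose $t\in T$ with $g\succeq_w t$. If $g=t$, use \eqref{eq:t}. Otherwise an assignment that contains $g$ avoids $t$, so Lemma~\ref{lem:cover} applies in $\Gamma-t$. Its second alternative would give $\omega_t[w]\succ_w g\succ_w t$, contrary to \eqref{eq:t}.

\medskip\noindent\emph{Step 3: if an assignment avoids $t\in T$ and contains $g=\{x,z\}$, then the man $x$ does not desire $g$ at $\omega_t$.}
Suppose he does. Then no stable matching of $\Gamma-t$ contains $g$, because $\omega_t$ is the winner there. By Lemma~\ref{lem:cover}, $\omega_t[z]\succ_z g$. By Step 2, some stable matching $\nu$ of $\Gamma$ contains $g$. Now $x$ prefers $\nu$ to $\omega_t$ and $z$ prefers $\omega_t$ to $\nu$, contrary to (D1).

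\medskip\noindent\emph{Step 4: each $t\in T$ is a top of a man in $X$, and it is the one and only top that he desires at $\omega_t$.}
Apply the Mendelsohn--Dulmage theorem to the graph formed by the tops of $X$ other than $t$. It gives an assignment that avoids $t$ and covers every man of $X$ who holds a top in $\omega_t$. The missed man does not hold a top in $\omega_t$, so he desires one. If he desired a top $g\ne t$, inserting $g$ into the assignment would contradict Step 3.

\medskip\noindent\emph{Step 5: counting.}
Suppose distinct $s,t\in T$ contain the same man. By Step 4, he holds a top in neither $\omega_s$ nor $\omega_t$, so both matchings avoid both edges. Each is then stable in the graph of which the other is the winner, and hence $\omega_s=\omega_t$. But the only top he desires is $s$ at $\omega_s$ and $t$ at $\omega_t$, a contradiction. Therefore
\[
2|N|\le|T|\le|X|=|N|+1.
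\]
So $|N|=1$, $X=\{x,y\}$ and $T=\{s,t\}$, where $s$ is the only top of $x$ and $t$ is the only top of $y$. The assignment $\{s\}$ avoids $t$. By Step 3, $x$ does not desire $s$ at $\omega_t$, so he holds it. By Step 4, he then prefers $\omega_t$ to $\omega_s$. Symmetrically, $y$ prefers $\omega_s$ to $\omega_t$. This contradicts (D1).
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Form the market graph with all loops and with all pairs in which neither member prefers being single to the other member. Its matchings are the individually rational matchings of the market.

If an agent prefers $j$ to an individually rational option, then by transitivity the agent does not prefer being single to $j$. So every pair that blocks an individually rational matching is an edge, and the stable matchings of the graph are exactly the members of $\W$.

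The graph is decisive by hypothesis. It is admissible, with the empty support. Proposition~\ref{prop:adm} gives a Condorcet winner, and a Condorcet winner covers every other member of $\W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Let $\omega$ be the winner. If $\mu\in\W\setminus\{\omega\}$, some agent $i$ prefers $\omega$ to $\mu$. Since $\mu$ is individually rational, $j=\omega(i)\ne i$. Agent $j$ changes partner and does not prefer $\mu$ to $\omega$. Hence $\mu$ is not strongly stable.

Suppose $\omega$ is not strongly stable. By symmetry, assume that $w\succ_m\omega(m)$ and $m\otimes_w\omega(w)$. Woman $w$ is single in $\omega$ or prefers $\omega(w)$ to being single. So she does not prefer being single to $m$, as otherwise $\omega(w)\succ_w m$.

Let $w$ promote $m$, and let every other agent $i$ promote $\omega(i)$. Let $\lambda$ be stable for these linear orders. Then $\lambda\in\W$, so nobody prefers $\lambda$ to $\omega$. Hence each $i\ne w$ ranks $\omega(i)$ at least as high as $\lambda(i)$ in his or her linear order. By stability, $\lambda$ retains every couple and every single agent of $\omega$ not involving $w$.

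It follows that $\lambda(w)$ is $\omega(w)$ or $w$, and she ranks both after $m$. Man $m$ ranks $w$ before $\omega(m)$, and so before $\lambda(m)$. Thus $(m,w)$ blocks $\lambda$ under the linear orders, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Adding an unrelated element if necessary, assume $k\ge2$. Number the ordered pairs in $R$, and let $r=\max\{1,|R|\}$. For $s=1,\dots,r$, gadget $s$ has men $x^s,m^s_1,\dots,m^s_k$ and women $z^s,w^s_1,\dots,w^s_k$. There are three kinds of acceptable couples, where $i$ ranges over $1,\dots,k$:
\begin{itemize}
\item \emph{regular} couples $(x^s,w^s_i)$, $(m^s_i,w^s_i)$ and $(m^s_i,z^s)$;
\item \emph{links} $(m^s_i,w^{s+1}_i)$, for $s<r$;
\item \emph{reserve} couples $(x^s,z^s)$ and $(m^s_i,w^s_{i+1})$, with subscripts modulo $k$.
\end{itemize}
A man ranks his regular and link partners first, then his reserve partner, then being single. A woman ranks her reserve partner first, then her regular and link partners, then being single. All other partners come last, in some linear order. Among regular and link partners, the only comparisons are these:
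\begin{itemize}
\item for $s<r$, man $m^s_i$ prefers $w^{s+1}_i$ to $z^s$, and woman $w^{s+1}_i$ prefers $m^s_i$ to $m^{s+1}_i$;
\item if $(i,j)$ is the $s$th pair in $R$, man $x^s$ prefers $w^s_i$ to $w^s_j$.
\end{itemize}
Each agent thus makes at most one comparison within this group of partners. Treat the two compared partners, if any, as one unit, and list the group in two opposite orders. This expresses the preference as an intersection of two linear orders.

A single man would block with his reserve partner. The two sides have equal size, so nobody is single in a weakly stable matching.

Consider an individually rational matching with no single agent and no reserve couple. The men of gadget $r$ take all the women of gadget $r$, so no link enters that gadget. By downward induction, no link is used. Each gadget $s$ is then in some \emph{state} $i$, in which its couples are $(x^s,w^s_i)$, $(m^s_i,z^s)$ and $(m^s_j,w^s_j)$ for $j\ne i$.

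Man $x^s$ cannot be in a blocking pair, since no $w^s_i$ prefers him to $m^s_i$. The only other candidates are the links. The link $(m^s_i,w^{s+1}_i)$ blocks exactly when gadget $s$ is in state $i$ and gadget $s+1$ is not. Hence the weakly stable matchings without a reserve couple are $\mu_1,\dots,\mu_k$, where $\mu_i$ puts every gadget in state $i$.

Only the men $x^s$ rank any two of these matchings, and one of them prefers $\mu_i$ to $\mu_j$ exactly when $i\mathrel{R}j$. As $R$ is asymmetric, (i) follows. Any other weakly stable matching $\nu$ contains a reserve couple. Its man prefers every $\mu_i$ to $\nu$, and its woman prefers $\nu$ to every $\mu_i$. This gives (ii).
\end{proof}

\end{document}
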